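\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Limits of Feature Learning in Globally Optimal\\ Generalized Polynomial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gautier, Nguyen and Hein showed that generalized polynomial networks with nonnegative weights can be trained to global optimality once the sum of the outputs is added to the objective. They suggested that sharper bounds could extend the method to wide networks and high-dimensional data. We prove an obstruction which sharper bounds cannot remove: the trained logits stay close to a space of features that is computed without the labels. The underlying inequality has an optimal constant and holds at every width and depth. With the originally proposed parameters, the trained network improves on the loss of uniform guessing by at most $2.31$ times as much as logistic regression on these features. When the label is one coordinate of $\{0,1\}^d$, the improvement is at most $2.31/d$. For two classes we find exactly where the obstruction ends. In terms of one parameter $\theta$, the original guarantee requires $\theta<1/8$ and uniqueness can fail for $\theta>1$, but on regular data the network can learn labels uncorrelated with these features only for $\theta>4$. This threshold is sharp and comes from Bonami's hypercontractive inequality.
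\end{abstract}

\section{Introduction}

Few training methods for neural networks provably reach the global optimum. The nonlinear spectral method of Gautier, Nguyen and Hein \cite{GNH,NGH} is one of them. It applies to networks with nonnegative weights on $\ell^p$-spheres and real powers as activation functions, and it maximizes the sum of all outputs minus the cross-entropy loss. The added sum makes the gradient positive, which allows ideas from nonlinear Perron--Frobenius theory \cite{GTH} to be used. If an explicit matrix $A$ has spectral radius $\rho(A)<1$, then the maximizer is unique and a power iteration finds it at a linear rate. The experiments in \cite{GNH} are confined to low-dimensional data because $\rho(A)$ grows with the width, and the authors expect that their bounds can be improved. We ask what such an improvement could achieve.

The closest earlier limitation is in \cite{GNH} itself. If all activation exponents are equal, then uniqueness and permutation symmetry force weight matrices of rank one. Distinct exponents were introduced to avoid this, and we know of no published lower bound for the resulting model. Other known limitations have different causes. Networks with nonnegative weights are monotone \cite{Wang}, but here a difference of outputs makes the decision, and two linear units already give every half-space through the origin. Lazy training \cite{COB} and lower bounds for random features \cite{YS} concern networks which stay near their initialization. Warmuth, Kot{\l}owski and Amid \cite{WKA} bound from below the sample size that gradient descent needs to learn one coordinate. Our results concern the global optimum, and they persist with unlimited data.

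We show that the obstruction is the added sum. Maximizing it alone produces hidden units which do not depend on the labels. A network whose logits are at distance $\delta$ from the span of these units gives up at least $\delta/\nu$ of the added sum, where $\nu$ is explicit and optimal. Moving this distance reduces the loss by at most $\delta$, and $\nu<1$ whenever $\rho(A)<1$. The trained network is therefore no better, up to a constant factor, than a linear classifier on label-independent features. Two ingredients of the proof are borrowed: the substitution $u\mapsto u^p$, which Baratchart, Berthod and Pottier \cite{BBP} used to make nonnegative generalized polynomials concave, and Bonami's two-point inequality \cite{Bon}. For the range of exponents where the latter does not apply we prove a counterpart.

\section{Main result}

We first state the results for one hidden layer. Section \ref{sec:deep} extends them to any depth.

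Let $(x^i,y_i)\in\R^d_+\times[K]$, $i\in[n]$, be the training data, with $K\ge2$, and let $\E$ denote the average over these pairs. We assume that no coordinate vanishes on all inputs. The network has $n_1$ hidden units with exponents $\alpha_l\geq1$:
\[
h_l(x)=\ps{u_l}{x}^{\alpha_l},\qquad f_r(x)=\sum_{l=1}^{n_1}w_{rl}\,h_l(x),\quad r\in[K].
\]
Given $p_w,p_u\in(1,\infty)$ and $\rho_w,\rho_u>0$, the set $S_+$ consists of all nonnegative $(w,u)$ with entrywise norms $\norm{u}_{p_u}=\rho_u$ and $\norm{w_r}_{p_w}=\rho_w$ for $r\in[K]$. Its positive elements form $S_{++}$. With the loss $L(y,v)=-v_y+\log\sum_re^{v_r}$, the problem of \cite{GNH} is to maximize over $S_+$
\[
\Phi(w,u)=\Omega(w,u)-\E L\big(y,f(x)\big),\qquad
\Omega(w,u)=\sum_{r=1}^K\E f_r+\epsilon\Big(\sum_{r,l}w_{rl}+\sum_{l,j}u_{lj}\Big).
\]
There $\epsilon>0$ is arbitrarily small. We allow any $\epsilon\ge0$.

The term $\Omega$ does not involve the labels. Let $\Omega^*$ be its maximum on $S_+$. The output units enter $\Omega$ separately and in the same way, so we can fix a maximizer in which all of them equal one vector $\bar w$. We denote its hidden units by $\bar h_l$.

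We assume throughout that $\norm{\alpha}_\infty<p_u$, and we put $q=p_w$, $s=p_u/\norm{\alpha}_\infty$ and
\begin{equation}\label{eq:nu}
\theta=\frac1{(q-1)(s-1)},\qquad
\nu=\begin{cases}\big(2^{\,2-1/q-1/s}-1\big)^{-1}&\text{if }\theta\le1,\\ \sqrt\theta&\text{if }\theta\ge1.\end{cases}
\end{equation}
The conditions $\theta<1$, $1/q+1/s<1$ and $\nu<1$ are equivalent. We call the inputs \emph{regular} if for each $T$ the sum of the inputs with $\norm{x^i}_1=T$ is a multiple of $\ones$. Examples are $\{0,1\}^d$ and any set of images closed under cyclic shifts. We consider three settings, each with a space $\cH$ of functions on the training inputs.
\begin{itemize}
\item[(A)] $\theta\le1$ and $\epsilon>0$. Then $\cH$ is the span of $\bar h_1,\dots,\bar h_{n_1}$.
\item[(B)] $\epsilon=0$. Then $\cH$ is the span of the functions $\ps{v_l}{x}^{\alpha_l}$, where $v_l$ maximizes $\E\ps{v}{x}^{\alpha_l}$ over $v\ge0$ with $\norm{v}_{p_u}=1$.
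\item[(C)] The inputs are regular. Then $\cH$ consists of all functions of $\norm{x}_1$.
\end{itemize}
In each setting $\cH$ is \emph{independent of the labels}. Since logits matter only up to a common shift, we measure distances by
\[
\dist(f,\cH)=\min_{\tilde f\in\cH^K}\E\osc(f-\tilde f),\qquad \osc(v)=\max_rv_r-\min_rv_r .
\]

\begin{thm}\label{thm:main}
In each of the settings (A), (B) and (C), every $(w,u)\in S_+$ satisfies
\begin{equation}\label{eq:main}
\dist(f,\cH)\le\nu\,\big(\Omega^*-\Omega(w,u)\big).
\end{equation}
For all values of $p_w$, $p_u$ and $\norm{\alpha}_\infty$, the constant $\nu$ is optimal in (C), and also in (A) if $\theta\le1$.
\end{thm}

The \emph{gain} $\Gamma(f)=\log K-\E L(y,f(x))$ is the improvement of $f$ over uniform guessing. Let $\Gamma_\cH$ be its supremum over $\cH^K$, that is, the gain of logistic regression on the label-independent features.

\begin{thm}\label{thm:gain}
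In each setting, every global maximizer of $\Phi$ satisfies $\dist(f,\cH)\le\nu\,\Gamma(f)$. If $\theta<1$, then
\[
\Gamma(f)\le\frac{\Gamma_\cH}{1-\nu}.
\]
\end{thm}

For two classes there is a version which is invariant under rescaling of the logits and reaches further. Let $Y=1$ on class $1$ and $Y=-1$ on class $2$, and let $\Delta=f_1-f_2$. Let $\mu_\cH$ be the least $\mu\ge0$ such that $\E[Y\phi]\le\mu\,\E|\phi|$ for all $\phi\in\cH$.

\begin{thm}\label{thm:threshold}
Let $K=2$. In each setting, every global maximizer of $\Phi$ has the following properties.
\begin{itemize}
\item[(i)] If $\theta<4$, then $\E[Y\Delta]\le\frac{2+\nu}{2-\nu}\,\mu_\cH\,\E|\Delta|$.
\item[(ii)] If $\theta\le4$ and $\mu_\cH=0$, then $f_1=f_2$ on all training inputs.
\end{itemize}
Conversely, for all $p_w,p_u,\norm{\alpha}_\infty$ with $\theta>4$ and all $\epsilon>0$, there is an instance of (C) with $\mu_\cH=\Gamma_\cH=0$ in which every global maximizer has $\Gamma(f)>0$.
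\end{thm}

\paragraph{Position of the known guarantee:} Write $a=\norm{\alpha}_\infty$. The matrix $A$ of \cite[Theorem 1]{GNH} decreases entrywise when its data-dependent terms are dropped. On vectors whose first $K$ entries coincide, it then acts as
\[
A_0=\begin{pmatrix}0&2a/(q-1)\\ 2K/(p_u-1)&2(a-1)/(p_u-1)\end{pmatrix}.
\]
If $\rho(A)<1$, then $\det(I-A_0)>0$, which gives $4Ka/(q-1)<p_u+1-2a\le p_u-a$. Hence $a<p_u$ and $\theta<1/(4K)$. The explicit rule \cite[(4)]{GNH}, which is used in the experiments there, implies $q>3$ and $s>5$. Then $1/(1-\nu)<2.31$.

\paragraph{How far uniqueness can extend:} Let $\theta>1$. Take the input $x=1\in\R$ once with each label, two units with the same exponent, and $\rho_w=\rho_u=1$. A unique maximizer would be invariant under exchanging the units, so it would have $f_r=2^{1-1/q-1/s}<1$ for all $r$. Using a single unit gives $f_r=1$ with the same loss, which is better for small $\epsilon$. Thus (A) contains all values of $p_w,p_u,\norm{\alpha}_\infty$ for which uniqueness could be guaranteed in general.

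\paragraph{Scope:} Apart from Theorem \ref{thm:threshold}(ii), our bounds concern the loss and the average margin. They do not exclude correct predictions made with very small logit differences. We do not claim that the factor $1/(1-\nu)$ in Theorem \ref{thm:gain} is optimal. The example for $\theta>4$ uses $\epsilon>0$ and many units, and for $\epsilon=0$ the obstruction may extend further.

\paragraph{Proof strategy:} We write each hidden unit as $h_l=g_l\hat h_l$ with $\hat h_l\in\cH$. The unit moves the logits away from $\cH$ only if its output weights vary with the class and $g_l$ varies with the input. Both variations lower $\Omega$. Section \ref{sec:two} bounds their product by a cost for the unit, with the best constant. Section \ref{sec:nn} shows that these costs add up to at most $\Omega^*-\Omega$. Section \ref{sec:ex} proves optimality and gives two learning problems on which the method fails.

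\section{From two-point inequalities to a bound for one unit}\label{sec:two}

In this section $q,s>1$ are arbitrary and $\theta,\nu$ are given by \eqref{eq:nu}. A prime denotes the H\"older conjugate. We put $t=s'$, so that $\theta=(t-1)/(q-1)$. For $z\in\R^k_+$ let $M_p(z)=(\frac1k\sum_rz_r^p)^{1/p}$, and let $c_+=\max(c,0)$.

\begin{thm}[Bonami \cite{Bon}]\label{thm:bonami}
Let $1<q\le t<\infty$ and $\varrho=\sqrt{(q-1)/(t-1)}$. For all $a\ge b\ge0$,
\[
M_t(a+\varrho b,\,a-\varrho b)\le M_q(a+b,\,a-b).
\]
\end{thm}

For $t<q$ the two points can be moved apart instead. The next lemma covers both cases.

\begin{lem}\label{lem:two}
Let $z_1\ge z_2\ge0$ and $z^\pm=\frac{z_1+z_2}2\pm\frac{z_1-z_2}{2\nu}$. Then $M_t\big(z^+,(z^-)_+\big)\le M_q(z_1,z_2)$.
\end{lem}
\begin{proof}
For $\theta\ge1$ this is Theorem \ref{thm:bonami}. Let $\theta<1$, and put $\gamma=1/t-1/q\in(0,1)$ and $\eta=1-2^{-\gamma}$. As $1/\nu=2^{1+\gamma}-1$, we have $z^+=2^\gamma(z_1-\eta z_2)$ and $z^-=2^\gamma(z_2-\eta z_1)$. The claim becomes
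\[
\big\|\big(z_1-\eta z_2,\,(z_2-\eta z_1)_+\big)\big\|_t\le\norm{(z_1,z_2)}_q .
\]
This is clear if $z_2\le\eta z_1$. Otherwise define $P,Q\in(0,1)$ by $P^\gamma=1-\eta z_2/z_1$ and $Q^\gamma=1-\eta z_1/z_2$. By H\"older's inequality the left side is
\[
\norm{(P^\gamma z_1,Q^\gamma z_2)}_t\le(P+Q)^\gamma\norm{(z_1,z_2)}_q,
\]
so it suffices to show $P+Q\le1$. Let $\chi(v)=(1-v^\gamma)(1-(1-v)^\gamma)$. If $Q>1-P$, then
\[
\chi(P)>(1-P^\gamma)(1-Q^\gamma)=\eta^2=\chi(1/2).
\]
We exclude this by showing that $\chi$ is maximal at $1/2$. With $\psi(v)=v^{1-\gamma}-v$, which is positive on $(0,1)$,
\[
(\log\chi)'(v)=\frac{\gamma}{\psi(1-v)}-\frac{\gamma}{\psi(v)} .
\]
The function $\psi(v)-\psi(1-v)$ vanishes at $0$ and $1/2$. In between, its second derivative is $-\gamma(1-\gamma)\big(v^{-1-\gamma}-(1-v)^{-1-\gamma}\big)<0$, so the function is positive there. Hence $\chi$ increases on $(0,1/2)$, and it is symmetric about $1/2$.
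\end{proof}

In the next lemma, $z$ will be the vector of output weights of one hidden unit.

\begin{lem}\label{lem:unit}
For every $z\in\R^K_{++}$ there is $\lambda\in\R$ such that
\[
\osc(z)\,|g-\lambda|\le\nu K\Big[M_q(z)\Big(\frac{g^s}s+\frac1t\Big)-M_1(z)\,g\Big]\qquad\text{for all }g\ge0 .
\]
\end{lem}
\begin{proof}
Scale $z$ so that $M_q(z)=1$, and let $z_1$ and $z_2$ be its largest and smallest entries. Put $a=M_1(z)$ and $c=\osc(z)/(\nu K)$. If $c=0$, the claim is Young's inequality. So let $c>0$. We have $a\pm c=\frac2Kz^\pm+\frac1K\sum_{r\ge3}z_r$. Minkowski's inequality, Lemma \ref{lem:two} and Jensen's inequality give
\[
M_t\big(a+c,(a-c)_+\big)\le\frac2KM_q(z_1,z_2)+\frac1K\sum_{r\ge3}z_r\le M_q(z)=1 .
\]
Define $\lambda$ by $(a+c)^t=1+tc\lambda$. Then $(a-c)_+^t\le1-tc\lambda$. By Young's inequality, for both signs,
\[
(a\pm c)g\le\frac{g^s}s+\frac{(a\pm c)_+^t}t\le\frac{g^s}s+\frac1t\pm c\lambda .
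\]
Hence $c\,|g-\lambda|\le g^s/s+1/t-ag$.
\end{proof}

\section{Application to neural networks}\label{sec:nn}

Following \cite{BBP}, we use the variables $W_{rl}=w_{rl}^{q}$ and $U_{lj}=u_{lj}^{p_u}$, in which $S_+$ is a product of simplices. The function $U\mapsto(\sum_jx_jU_{lj}^{1/p_u})^{p_u}$ is concave, and $\alpha_ls\le p_u$. Therefore
\begin{equation}\label{eq:concave}
U\mapsto h_l(x)^s\ \text{ is concave for every $l$ and every $x\in\R^d_+$.}
\end{equation}
Let $a_l$ and $m_l$ be the means $M_1$ and $M_q$ of $(w_{1l},\dots,w_{Kl})$. At a zero input all units vanish, and we set the ratios of units below equal to $1$.

\begin{lem}\label{lem:deficit}
In each setting and for every $(w,u)\in S_{++}$ there are $\hat h_l\in\cH$, positive at nonzero inputs and zero at zero inputs, such that with $g_l=h_l/\hat h_l$,
\[
\Omega^*-\Omega(w,u)\ge K\sum_l\E\Big[\hat h_l\Big(m_l\Big(\frac{g_l^s}s+\frac1t\Big)-a_lg_l\Big)\Big].
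\]
\end{lem}
\begin{proof}
\emph{Setting (A).} The maximizer of $\Omega$ is positive. Indeed, raising a zero weight to $\eta$ gains at least $\epsilon\eta$, while rescaling back to its $\ell^p$-sphere loses $O(\eta^p)$. So the first-order Taylor polynomial of $\Omega$ at the maximizer, in the variables $(W,U)$, equals $\Omega^*$ on all of $S_+$. We evaluate it at our network term by term.

The terms with $\epsilon$ are concave, so they lie below their Taylor polynomials. Every other term has the form
\[
w_{rl}h_l=\bar w_l\bar h_l\,Z_{rl}^{1/q}G_l^{1/s},\qquad Z_{rl}=(w_{rl}/\bar w_l)^q,\quad G_l=(h_l/\bar h_l)^s .
\]
Here $Z_{rl}$ is linear, $G_l$ is concave by \eqref{eq:concave}, and both equal $1$ at the maximizer. The Taylor polynomial of this term is thus at least $\bar w_l\bar h_l\,[1+(Z_{rl}-1)/q+(G_l-1)/s]$. Summing over $r$ and $l$ and writing $\zeta_l=m_l/\bar w_l$, we get
\[
\Omega^*-\Omega(w,u)\ge K\sum_l\E\Big[\bar w_l\bar h_l\Big(1+\frac{\zeta_l^q-1}q+\frac{G_l-1}s\Big)-a_lh_l\Big].
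\]
Since $\theta\le1$ we have $t\le q$, and so $(\zeta_l^q-1)/q\ge(\zeta_l^t-1)/t$. The inner parenthesis is therefore at least $\zeta_l^t/t+G_l/s$. Put $\hat h_l=\zeta_l^{t-1}\bar h_l$. Then $G_l=\zeta_l^tg_l^s$ and $\bar w_l\bar h_l\zeta_l^t=m_l\hat h_l$, which gives the claim.

\emph{Settings (B) and (C).} We replace each row $u_l$ by a row $\hat u_l$ of the same $p_u$-norm, namely a multiple of $v_l$ in (B) and a multiple of $\ones$ in (C). Let $\hat h_l\in\cH$ be the resulting units. The vector $v_l$ is positive, because raising a zero entry to $\eta$ gains at least a positive multiple of $\eta^{\alpha_l}$, while rescaling loses $O(\eta^{p_u})$.

Let $\partial$ denote the derivative at $\hat U$ in the direction $U-\hat U$, whose rows sum to zero. We claim that $\E\,\partial h_l=0$. In (B) this holds because $\hat u_l$ is an interior maximizer of $\E h_l$ on its sphere. In (C) we have $\partial h_l(x)=c_l(\norm{x}_1)\ps{x}{U_l-\hat U_l}$ for some function $c_l$, and by regularity this sums to zero on each level set of $\norm{x}_1$. By \eqref{eq:concave}, $\hat h_lg_l^s\le\hat h_l+s\,\partial h_l$. Hence
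\begin{equation}\label{eq:moment}
\E\big[\hat h_lg_l^s\big]\le\E\hat h_l .
\end{equation}
Now consider the network with hidden weights $\hat u$ and all output units equal to $(m_l)_l$. It lies in $S_+$, as $\sum_lm_l^q=\rho_w^q$. Its $\epsilon$-term is at least that of $(w,u)$: in (B) both vanish, and in (C) this follows from the power mean inequality. Therefore
\[
\Omega^*-\Omega(w,u)\ge K\sum_l\E\big[m_l\hat h_l-a_lh_l\big],
\]
and the claim follows from \eqref{eq:moment} and $1/s+1/t=1$.
\end{proof}

\begin{proof}[Proof of inequality \eqref{eq:main}]
By continuity we may assume $(w,u)\in S_{++}$. Take $\hat h_l$ and $g_l$ from Lemma \ref{lem:deficit}, and take $\lambda_l$ from Lemma \ref{lem:unit} applied to $z^l=(w_{rl})_r$. Then $\tilde f_r=\sum_l\lambda_lw_{rl}\hat h_l$ belongs to $\cH$, and $f-\tilde f=\sum_l\hat h_l(g_l-\lambda_l)z^l$. As $\osc$ is a seminorm, the two lemmas give
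\[
\E\osc(f-\tilde f)\le\sum_l\E\big[\hat h_l\osc(z^l)\,|g_l-\lambda_l|\big]\le\nu\big(\Omega^*-\Omega(w,u)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
We have $\Phi=\Omega+\Gamma-\log K$. The fixed maximizer of $\Omega$ has equal logits and hence gain $0$. So a global maximizer of $\Phi$ satisfies $0\le\Omega^*-\Omega\le\Gamma(f)$, and \eqref{eq:main} yields $\tilde f\in\cH^K$ with $\E\osc(f-\tilde f)\le\nu\Gamma(f)$. The gradient of $L(y,\cdot)$ is a difference of two probability vectors, so $|L(y,v)-L(y,\tilde v)|\le\osc(v-\tilde v)$. It follows that $\Gamma_\cH\ge\Gamma(\tilde f)\ge(1-\nu)\Gamma(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}, (i) and (ii)]
For two classes,
\begin{equation}\label{eq:cosh}
\Gamma(f)=\E\big[\tfrac12Y\Delta-\log\cosh(\tfrac12\Delta)\big].
\end{equation}
By Theorem \ref{thm:gain} there is $\phi\in\cH$ with
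\begin{equation}\label{eq:phi}
\E|\Delta-\phi|\le\nu\,\Gamma(f)\le\tfrac\nu2\,\E[Y\Delta]\le\tfrac\nu2\,\E|\Delta| .
\end{equation}
Hence $(1-\frac\nu2)\E[Y\Delta]\le\E[Y\phi]\le\mu_\cH(1+\frac\nu2)\E|\Delta|$. This proves (i), since $\theta<4$ means $\nu<2$. In (ii) we have $\E[Y\phi]=0$ and $\nu\le2$, so
\[
\Gamma(f)+\E\log\cosh(\tfrac12\Delta)=\tfrac12\E[Y(\Delta-\phi)]\le\Gamma(f).
\]
Thus $\Delta$ vanishes on all training inputs.
\end{proof}

\subsection{Networks of arbitrary depth}\label{sec:deep}

Consider $J$ hidden layers with nonnegative weight matrices $u^k$, constraints $\norm{u^k}_{p_k}=\rho_k$ with $p_k\in(1,\infty)$, and exponents $\alpha^k_l\ge1$:
\[
h^0=x,\qquad h^k_l=\ps{u^k_l}{h^{k-1}}^{\alpha^k_l},\qquad h=h^J,\qquad f_r=\ps{w_r}{h}.
\]
The $\epsilon$-term now sums all weights. For $J=2$ this is the model of \cite[Section 4.1]{GNH}. Let $D_k=\prod_{j\ge k}\norm{\alpha^j}_\infty$. Two of the settings extend as follows, with $\theta$ and $\nu$ again given by \eqref{eq:nu}.
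\begin{itemize}
\item[(A)] Put $1/s=\sum_kD_k/p_k$, and assume $1/q+1/s\le1$ and $\epsilon>0$. Then $\cH$ is spanned by the last hidden layer of the fixed maximizer of $\Omega$.
\item[(C)] Put $s=p_1/D_1$, and assume that $s>1$ and that the inputs are regular. Then $\cH$ consists of all functions of $\norm{x}_1$.
\end{itemize}

\begin{thm}\label{thm:deep}
In these two settings, inequality \eqref{eq:main}, Theorem \ref{thm:gain} and parts (i) and (ii) of Theorem \ref{thm:threshold} hold for every depth $J$.
\end{thm}
\begin{proof}
It suffices to prove Lemma \ref{lem:deficit}. In (A) let $U$ collect the variables $(u^k_{lj})^{p_k}$ of all layers. In (C) let it collect those of the first layer, and hold the other layers fixed. We first verify \eqref{eq:concave}.

Say that a nonnegative function $\varphi$ of $U$ has \emph{order} $\omega>0$ if $\varphi^{1/\omega}$ is concave. It then has every larger order as well, and $\varphi^\alpha$ has order $\alpha\omega$. Orders add under products, because weighted geometric means are concave and nondecreasing. If $\omega\le1$, then nonnegative linear combinations preserve order $\omega$, because $v\mapsto(\sum_jc_jv_j^\omega)^{1/\omega}$ is concave and nondecreasing.

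A variable weight in layer $k$ has order $1/p_k$. By induction, $h^k_l$ has order $\omega_k$, where $\omega_1=\norm{\alpha^1}_\infty/p_1$ and
\[
\omega_k=\norm{\alpha^k}_\infty(\omega_{k-1}+1/p_k)\ \text{ in (A)},\qquad \omega_k=\norm{\alpha^k}_\infty\,\omega_{k-1}\ \text{ in (C)}.
\]
The rule for sums applies at each step, since all orders involved are at most $\omega_J=1/s<1$. This proves \eqref{eq:concave}.

The proof of Lemma \ref{lem:deficit} for (A) now applies word for word. In (C) we replace only the rows of the first layer by constant rows. Every unit then becomes a function of $\norm{x}_1$, and the chain rule gives $\partial h_l(x)=\sum_jc_{lj}(\norm{x}_1)\ps{x}{U_j-\hat U_j}$ for some functions $c_{lj}$. So $\E\,\partial h_l=0$ again, and the rest is unchanged.
\end{proof}

Setting (A) contains the guarantee of \cite{GNH} for two hidden layers. Put $\pi=(p_w,p_2,p_1)$ and $\delta=(1,D_2,D_1)$. The matrix $A$ in that guarantee has a principal submatrix which dominates $\operatorname{diag}(1/(\pi_j-1))(\ones\delta^T-I)$. If $1/q+1/s\ge1$, the latter maps $(1/\pi_j)_j$ to a vector at least as large, so $\rho(A)\ge1$. Moreover, the explicit parameter rule for two layers gives $1/q+1/s<1/5+2/7$, so that $1/(1-\nu)<2.31$ again.

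\section{Examples}\label{sec:ex}

\subsection{Optimality of the constant and of the threshold}

In this subsection there is one hidden layer, $K=d=2$, and all exponents equal $p_u/s$. The data are $x^i=R\mathbf e_i$ with $y_i=i$ for $i=1,2$. They are regular, and the space $\cH$ of (C) consists of the constants. Thus $\mu_\cH=\Gamma_\cH=0$ and $\dist(f,\cH)=\frac12|\Delta(x^1)-\Delta(x^2)|$. The constraint on $u$ reads $\sum_l\E h_l^s=B^s$, where $2B^s=(R\rho_u)^{p_u}$. In particular the vector $H=(\E h_l)_l$ satisfies $\norm{H}_s\le B$.

\begin{proof}[Optimality of $\nu$ for $\theta\le1$]
Take $n_1=2$ and $R=\rho_u=\rho_w=1$. As $q'\le s$, every network has
\[
\E f_r\le\norm{H}_{q'}\le2^{1/q'-1/s}B=2^{1-1/q-2/s}.
\]
Equality holds for constant weight matrices, which are also the only maximizer of the sum of the weights. So $\cH$ consists of the constants in (A) as well, and $\Omega^*=2^{2-1/q-2/s}+O(\epsilon)$. The network $w=I$, $u=2^{-1/p_u}I$ has $\dist(f,\cH)=2^{-1/s}$ and $\Omega=2^{-1/s}+O(\epsilon)$. The ratio $\dist(f,\cH)/(\Omega^*-\Omega)$ tends to $\nu$ as $\epsilon\to0$.
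\end{proof}

For $\theta>1$ we use one active unit. Many idle units absorb the rest of the output weights, so that the output weights of the active unit can differ between the classes.

\begin{lem}\label{lem:example}
Let $\theta>1$ and $\epsilon,\delta,\tau>0$, and let $z,g\in\R^2_{++}$ satisfy $M_q(z)=M_s(g)=1$. Then there are $n_1,\rho_w,\rho_u,R$ and a network in $S_+$ with
\[
f_r(x^i)=\tau z_rg_i\qquad\text{and}\qquad\Omega^*-\Omega\le2\tau\big(1-M_1(z)M_1(g)+\delta\big).
\]
\end{lem}
\begin{proof}
We will choose $\eta\in(0,1/2)$ small, then $N$ large, and then $\rho_u$ small. Number the units $0,\dots,N$. Determine $\rho_w$ and $R$ by $\rho_w\epsilon N^{1/q'}=\tau/\eta$ and $B=\epsilon(\eta N)^{1/q'}$. Define the network by
\[
h_0(x^i)=Bg_i,\quad w_{r0}=\rho_w\eta^{1/q}z_r,\qquad h_l=0,\quad w_{rl}=\rho_w\Big(\frac{1-\eta z_r^q}N\Big)^{1/q}\quad(l\ge1).
\]
It lies in $S_+$, it has the required outputs, and
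\[
\frac\Omega2\ge\tau M_1(z)M_1(g)+\frac\tau{2\eta}\sum_r(1-\eta z_r^q)^{1/q}
=\frac\tau\eta+\tau\Big(M_1(z)M_1(g)-\frac1q-O(\eta)\Big).
\]
Next we bound $\Omega^*$. By H\"older's inequality, every network in $S_+$ has
\[
\Omega/2\le\rho_w\epsilon\norm{\ones+H/\epsilon}_{q'}+\epsilon(N+1)\rho_u .
\]
Since $\theta>1$ we have $s<q'$. Hence $\norm{H/\epsilon}_{q'}^{q'}\le\eta N$ and $\norm{H/\epsilon}_1\le(N+1)^{1-1/s+1/q'}=o(N)$. There is a constant $C=C(q,\delta)$ such that $(1+v)^{q'}\le1+Cv+(1+\delta/2)v^{q'}$ for all $v\ge0$. It follows that
\[
\norm{\ones+H/\epsilon}_{q'}^{q'}\le N\big(1+(1+\delta/2)\eta+o(1)\big),
\]
uniformly over all networks as $N\to\infty$. With $(1+v)^{1/q'}\le1+v/q'$ we obtain
\[
\frac{\Omega^*}2\le\frac\tau\eta+\tau\Big(\frac1{q'}+\frac\delta2\Big)+o(1)+\epsilon(N+1)\rho_u .
\]
Subtract the two bounds and choose the parameters in the stated order.
\end{proof}

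\begin{proof}[Optimality of $\nu$ for $\theta>1$, and the converse in Theorem \ref{thm:threshold}]
Let $\tau\to0$, and put $a=\tau/\sqrt{q-1}$, $b=\tau/\sqrt{s-1}$ and $\delta=\tau^4$. Apply Lemma \ref{lem:example} with $z$ proportional to $(1+a,1-a)$ and $g$ proportional to $(1+b,1-b)$. Both normalizing means equal $1+\tau^2/2+O(\tau^4)$. Hence $c=M_1(z)M_1(g)=1-\tau^2+O(\tau^4)$. The two values of $\Delta$ are $2\tau ca(1\pm b)$, and $ab=\sqrt\theta\,\tau^2$. Using \eqref{eq:cosh}, we find
\[
\Omega^*-\Omega\le2\tau^3+O(\tau^5),\qquad\dist(f,\cH)=2\sqrt\theta\,\tau^3+O(\tau^5),\qquad\Gamma(f)=\sqrt\theta\,\tau^3+O(\tau^4).
\]
The first two relations show that $\nu=\sqrt\theta$ is optimal. If $\theta>4$ and $\tau$ is small, the first and third give $\Phi>\Omega^*-\log K$. Every global maximizer satisfies this inequality too, and so has positive gain.
\end{proof}

The last inequality is strict, so it survives a small perturbation that makes the exponents distinct.

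\subsection{Two problems on which the global optimum fails}

We return to arbitrary depth, with $K=2$. The first bound is independent of the widths and the radii.

\begin{cor}[A single coordinate]\label{cor:cube}
Let the inputs be all of $\{0,1\}^d$ and let $Y=2x_1-1$. If $\theta<4$ in setting (C), then every global maximizer satisfies
\[
\Gamma(f)\le\frac{64}{(2-\nu)^3\,d}.
\]
If $\theta<1$, then also $\Gamma(f)\le1/((1-\nu)d)$. This is less than $2.31/d$ under the parameter rules of \cite{GNH}.
\end{cor}
\begin{proof}
The mean of $Y$ on the level set of $\norm{\cdot}_1$ containing $x$ is $b=2\norm{x}_1/d-1$, and $\E b^2=1/d$. We have
\[
\sup_v\,(bv-\log\cosh v)=\tfrac12\big[(1+b)\log(1+b)+(1-b)\log(1-b)\big]\le b^2 .
\]
So the integrand in \eqref{eq:cosh} is at most $\frac12(Y-b)\Delta+b^2$. Fix $c\in(0,1]$ and take $\phi$ from \eqref{eq:phi}. On the level sets with $|b|\le c$, we use that $(Y-b)\phi$ has mean zero and that $|Y-b|\le1+c$. On the others, we bound the integrand by $\log2\le b^2/c^2$. This gives
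\[
\Gamma(f)\le\frac{1+c}2\,\E|\Delta-\phi|+\frac{\E b^2}{c^2}\le\frac{(1+c)\nu}2\,\Gamma(f)+\frac1{c^2d}.
\]
For $c=(2-\nu)/4$ we have $(1+c)\nu/2\le1-c$, which gives the first bound. The choice $c=1$ gives the second.
\end{proof}

The function class can solve this problem as soon as each hidden layer has two units. Pass $x_1$ through the first units to $f_1$, and a small multiple of $\norm{x}_1$ through the second units to $f_2$. This network classifies every nonzero input correctly, and its loss tends to $2^{-d}\log2$ as $\rho_w\to\infty$. The global maximizer has loss $\log2-O(1/d)$ for every $\rho_w$.

Unlimited data do not help. For a fixed architecture and independent uniform samples from the cube, $\Phi$ almost surely converges uniformly on $S_+$ to the objective for the whole cube. So Corollary \ref{cor:cube} applies to the test loss of every limit point of the trained networks. If the inputs are encoded as $(x,\ones-x)$, they are regular with constant norm. For $\theta\le4$, Theorem \ref{thm:threshold}(ii) then gives $f_1=f_2$ for \emph{every} balanced labeling of the cube.

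The second bound needs no structure in the inputs. It shows that the width of the last hidden layer limits the ability to fit labels, whatever the input dimension and the other layers are.

\begin{cor}[Random labels]
In setting (A) with $\theta<1$, let the last hidden layer have $m$ units. For arbitrary inputs and independent uniform labels, the expected gain of a global maximizer on its training set is at most
\[
\frac{1+2m\log n}{(1-\nu)\,n}.
\]
\end{cor}
\begin{proof}
We bound $\Gamma_\cH$ by a standard discretization of the sum of maximal likelihoods \cite{Sht}. A function $\phi\in\cH$ assigns the probability $\pi_i=1/(1+e^{-\phi(x^i)})$ to class $1$. Group these functions by the outcomes of the tests $\pi_i\ge j/n$ for $i\in[n]$ and $j\in[n-1]$. The tests are $n(n-1)$ half-spaces in a space of dimension at most $m$, so there are at most $(n(n-1)+1)^m\le n^{2m}$ groups.

Within a group, each $\pi_i$ lies in an interval of length $1/n$. The supremum of the likelihood over the group, summed over all labelings, is therefore at most $(1+1/n)^n<e$. Now $e^{n\Gamma_\cH}$ is $2^n$ times the supremum of the likelihood over $\cH$, so its expectation is at most $e\,n^{2m}$. Jensen's inequality and Theorems \ref{thm:gain} and \ref{thm:deep} complete the proof.
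\end{proof}

For fixed $\nu<1$, a constant gain on random labels thus requires $m$ of order at least $n/\log n$. By comparison, if the inputs are linearly independent, then one hidden layer with two linear units already realizes every labeling.

\end{document}
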